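# Certified Graph Explanations Withstand $k^2/\ln k$ Decoy Edges, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

A certifiably robust explainable graph neural network (XGNN) outputs $k$ explanatory edges and guarantees that $\lambda$ of them survive any $M$ edge perturbations. XGNNCert obtains this guarantee from a vote margin between the explanation and the edges an attacker could insert. We ask how large $M$ can be, for any explainer, when the attacker can insert *decoys* that look as explanatory as the true edges.

In this setting XGNNCert's certificate stays below $k$, while the optimum is nearly quadratic. We propose BinCert, which replaces top-$k$ selection by a lightest-bin rule. For an explanation placed uniformly in a large pool of node pairs, BinCert attains the optimal threshold for every $\lambda$. For $\lambda=1$ and $M=k^2/(\ln k-\ln\ln k+c)$, the best certified accuracy of any explainer tends to $\exp(-e^{-c})$. For every randomly placed motif of maximum degree at most $k^{0.9}$, the threshold for $k+M$ is $\Theta(k^2/(\lambda+\ln k))$.

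## 1 Introduction

An XGNN accompanies its prediction with a small set of edges that account for it. Li et al. (2024) showed that a few perturbations can replace much of this set without changing the prediction. Li et al. (2025) responded with XGNNCert, which runs a base explainer on many hybrid subgraphs and returns the $k$ edges with the most votes.

XGNNCert also collects votes for *absent* edges, and its certificate requires the explanation to outvote them. Suppose, however, that a fraud detector flags transfers among suspicious accounts. A transfer that did not occur would look as suspicious as one that did, so there is no margin. It seems that each inserted decoy should then evict one true edge, giving $M=k-\lambda$.

In this work, we show that one can do far better, and we determine the limit. Our explainer hashes the candidate edges into bins and outputs the least crowded bins first, as in the committee election of Feige (1999). The attacker must then overfill every bin.

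The main challenge is optimality. An explainer may use arbitrary global properties of the graph, and it may give up on some inputs to protect others. We handle this with two attacks. The first uses a fixed point to spread the explainer's choices evenly over the possible edges. The second packs many overlapping copies of a motif into one host graph, and then moves a few nodes of each copy so that it becomes a protected input.

Our contributions are as follows:

- We give a deterministic certificate that needs no margin over absent edges (Theorem 1).
- We determine the optimal certified accuracy for uniformly placed explanations up to $o(1)$ when $\lambda\le k^{1/10}$, and the sharp threshold for all $\lambda$ (Theorems 2 and 3).
- We show that the order of the threshold is the same for all motifs without very large hubs (Theorem 4).
- We prove a nearly quadratic separation from XGNNCert's certificate (Theorem 5).

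## 2 Background and Problem Formulation

**XGNN and attack:** An explainer $g$ maps a graph $G=(\mathcal V,\mathcal E)$ to $k$ of its edges, denoted $\mathcal E_k$. We adopt the threat model of Li et al. (2025). The attacker changes at most $M$ node pairs, by inserting edges or deleting edges outside $\mathcal E_k$. The XGNN is *$(M,\lambda)$-robust at $G$* if every resulting graph $\hat G$ receives the same label and satisfies $|g(\hat G)\cap\mathcal E_k|\ge\lambda$.

**XGNNCert:** Every node pair $e$ receives an integer number of votes $n_e(G)$, and the voting classifier has a certified size $M_f$. Li et al. (2025, Theorem 1 and the proof of Theorem 2) establish the following.

> **(V)** If $\hat G$ differs from $G$ in at most $M\le M_f$ pairs, then the label is unchanged and $|n_e(\hat G)-n_e(G)|\le M$ for all $e$.

Pairs are ranked by votes, with ties going to the smaller index. Let $l$ be the $\lambda$-th edge of $\mathcal E_k$. Let $h_M$ be the $(k-\lambda+1)$-th pair among $\mathcal E\setminus\mathcal E_k$ and the top $M$ non-edges. Their certificate is $M^*=\min(M_f,M_h)$, where $M_h$ is the largest $M$ with

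$$n_l-n_{h_M}+\mathbb I(l<h_M)>2M. \tag{1}$$

**Problem Formulation:** If the explanation can be guessed without looking at its edges, insertions need not hurt at all. We therefore study explanations whose location is random.

A *planted task* consists of a background graph $G_0$, a *pool* $U$ of $N$ non-edges, and a random $k$-set $X\subseteq U$. The input is $G_0+X$, and its groundtruth explanation is $X$. Pool pairs are recognizable from node features, and the label is constant, so decoys are the only difficulty. We consider two kinds of task:

1. In the *uniform task*, $X$ is a uniformly random $k$-subset of $U$.
2. In the *motif task*, $U$ consists of all pairs among $\nu$ marked nodes. The set $X$ is a uniformly random copy of a graph $F$ with $k$ edges and no isolated vertices.

**Definition 1 (Optimal certified accuracy).** A set $X$ is *certified* if $g(G_0+X)=X$ and $g$ is $(M,\lambda)$-robust at $G_0+X$. The *certified accuracy* of $g$ is the probability that $X$ is certified. Its maximum over all explainers is $\mathrm{OPT}(M,\lambda)$.

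*Remark:* The explainer may know the task and use unlimited computation. It may also use a random seed that is independent of $X$ and revealed to the attacker. By averaging over the seed, it suffices to prove upper bounds for deterministic explainers. All asymptotics are as $k\to\infty$.

## 3 BinCert: An Optimally Robust XGNN

### 3.1 Lightest-Bin Explanation

BinCert keeps the votes and the classifier of XGNNCert. It has a threshold $\tau$ and a hash function from node pairs to $B$ bins, and it proceeds in three steps.

1. *Filter:* An edge of the input is a *candidate* if it has at least $\tau$ votes.
2. *Sort:* Order the bins by increasing number of candidates. List the candidates bin by bin, and then the other edges by decreasing votes.
3. *Output:* Return the first $k$ edges of the list.

When there are at most $k$ candidates, BinCert and XGNNCert return the same explanation.

### 3.2 Certified Robustness Guarantee

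**Theorem 1 (Certificate without a margin over absent edges).** Let $\mathcal E_k$ be BinCert's output on $G$, and let $M\le M_f$. Let $r$ be the number of edges of $G$ with at least $\tau-M$ votes. Let $c_1\le\dots\le c_B$ be the sorted bin counts of $S=\{e\in\mathcal E_k:n_e(G)\ge\tau+M\}$. If $1\le j\le B$ and

$$j(r+M)<B(k+1),$$

then BinCert is $(M,\,c_1+\dots+c_j)$-robust at $G$.

*Proof.* See Appendix A.1.

On a planted task, it is enough for the base explainer to recognize the pool. Take a constant base classifier and $\tau=M+1$. Let each pair occur in at least $2M+1$ hybrid subgraphs, and let each subgraph vote for exactly its pool pairs. The candidates are then the pool edges present, $r=k$, and $S=X$.

We use a uniformly random hash function and, by default,

$$B=\left\lfloor\frac{k+M}{k+1}\right\rfloor+1. \tag{2}$$

Let $\mathrm{Occ}$ be the probability that $k$ balls thrown uniformly into $B$ bins leave at least $\lambda$ in every bin. By Theorem 1 with $j=1$, BinCert has certified accuracy at least $\mathrm{Occ}$ on *every* planted task.

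### 3.3 Optimality

Our main result is that no explainer has an asymptotically better guarantee.

**Theorem 2 (Optimal certified accuracy).** Consider the uniform task with $1\le\lambda\le k^{1/10}$ and $N\ge k^2(\lambda+\ln k)^3$. With $B$ as in (2), uniformly in $M$,

$$\mathrm{OPT}(M,\lambda)=\mathrm{Occ}+o(1)=\exp\!\big(-B\Pr[\mathrm{Poisson}(k/B)<\lambda]\big)+o(1).$$

In particular, if $M=\lfloor k^2/(\ln k-\ln\ln k+c)\rfloor$ for a constant $c$, then $\mathrm{OPT}(M,1)\to\exp(-e^{-c})$.

*Proof.* See Appendix A.2.

**Theorem 3 (Sharp threshold).** For $1\le\lambda\le k$, let $s>\lambda$ solve

$$s-\lambda-\lambda\ln(s/\lambda)=\ln k.$$

Fix $\eta>0$.

- (a) If $k+M\le(1-\eta)k^2/s$, then BinCert with a suitable $B$ has certified accuracy $1-o(1)$ on every planted task.
- (b) If $k+M\ge(1+\eta)k^2/s$, then $\mathrm{OPT}(M,\lambda)=o(1)$ on the uniform task with $N\ge k^2\ln^4k$.

*Proof.* See Appendix A.3.

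An explainer that knows the shape of the explanation could try to discard decoys that do not fit. This gains at most a constant factor.

**Theorem 4 (Motifs).** Let $k$ be sufficiently large, let $F$ have maximum degree at most $k^{0.9}$, and let $\nu\ge k^{11}$. On the motif task, $\mathrm{OPT}(M,\lambda)\le2/k$ whenever

$$M\ge\min\{k^2/\lambda,\ 2000\,k^2/\ln k\}.$$

*Proof.* See Appendix A.4.

*Remark:*

- We have $\lambda+\ln k\le s\le1.6(\lambda+\ln k)$, because $0\le\lambda\ln(s/\lambda)\le s/e$. Cycles, grids, cliques and bounded-degree molecules therefore all have threshold $k+M=\Theta(k^2/(\lambda+\ln k))$.
- For $\lambda=1$, the pool size in Theorem 2 is optimal up to logarithmic factors. If $N=o(k^2)$, then $X$ meets any fixed $k$ pool pairs with high probability. Favoring these pairs then certifies every $M$.

## 4 Evaluation

We compare the two certificates analytically and report no experiments. Let $\sigma=\max_e\Pr[e\in X]$, which equals $k/N$ on both kinds of task.

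**Theorem 5 (Limit of XGNNCert's certificate).** Fix any base classifier, base explainer and hyperparameters. If XGNNCert has $M^*\ge k$ at $G$, then $\lambda$ edges of $\mathcal E_k$ are among the $2k$ highest-ranked pairs of $G-\mathcal E_k$. Hence, on a planted task, it outputs $X$ with $M^*\ge k$ with probability at most $2k\sigma$.

*Proof.* See Appendix A.5.

**Large explanations:** For $N\gg k^2$ and $\lambda=1$, XGNNCert certifies $X$ against $k$ perturbations with probability $o(1)$. BinCert certifies it against $(1-o(1))k^2/\ln k$ perturbations with probability $1-o(1)$.

**Small explanations:** The table lists values of $\mathrm{Occ}$ at the motif sizes used by Li et al. (2025). They lower-bound BinCert's certified accuracy on every planted task. Every row has $M\ge k$, so XGNNCert's certificate holds with probability at most $2k\sigma$, which vanishes as the pool grows.

| $k$ | $\lambda$ | $B$ | $M$ | $\mathrm{Occ}$ |
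|---|---|---|---|---|
| 5 (diamond) | 1 | 2 | 6 | $30/32\approx0.94$ |
| 6 (house, benzene) | 1 | 3 | 14 | $540/729\approx0.74$ |
| 6 (house, benzene) | 2 | 2 | 7 | $50/64\approx0.78$ |
| 8 (wheel) | 1 | 3 | 18 | $5796/6561\approx0.88$ |
| 8 (wheel) | 3 | 2 | 9 | $182/256\approx0.71$ |

**Scope:** Theorem 5 concerns the certificate (1), which may underestimate the true robustness of XGNNCert. Theorem 1 still needs the votes to separate the explanation from most other *existing* edges, so it does not dominate (1) on every graph.

## 5 Related Work

**Certified GNNs and explanations:** Bojchevski et al. (2020), Xia et al. (2024) and Li & Wang (2025) certify predicted labels. Levine et al. (2019) certify top-$k$ overlap for saliency maps, and Li et al. (2025) do so for explanatory edges. These works analyze particular defenses, whereas our upper bounds cover all explainers.

**Committee election:** The lightest-bin rule is due to Feige (1999). Lower bounds for leader election (Russell et al., 2002; Chattopadhyay et al., 2025) concern a known set of players, a minority of whom are corrupt. Here the attacker chooses new participants after seeing the honest ones, and may outnumber them almost $k$-fold.

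**Local Turán problems:** This is the closest mathematical work. A $k$-uniform hypergraph has property $(q,p)$ if every $q$ vertices contain a $p$-clique (Frankl et al., 2021). For $k\le M\le N-k$, the quantity $1-\mathrm{OPT}(M,1)$ on the uniform task is the least density of an $N$-vertex hypergraph with property $(k+M,M)$.

The family of sets missing some bin appears as a construction in Frankl & Nie (2023) and Fang et al. (2023). Frankl & Nie also prove the density lower bound $\gamma^{1-k}$ when $p\to\infty$ and $q/p\to\gamma$. At $\gamma=1+k/M$, this is $o(1)$ unless $M=\Omega(k^2)$. Theorem 2 places the transition at $k^2/\ln k$ and shows that the construction is optimal up to an additive $o(1)$ throughout it.

**Proof techniques:** The ratio $(\ln k)/k$ is familiar from hypergraph transversals (Alon, 1990). Our host graph borrows ideas from sparse universal graphs (Alon & Asodi, 2002) and adjacency labels (Kannan et al., 1992). We use concentration of measure to move an input into a target set, as Mahloujifar et al. (2019) do for adversarial examples.

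## 6 Conclusion

Without any margin over absent edges, a $k$-edge explanation can be certified against about $k^2/\ln k$ perturbations. The lightest-bin rule achieves this, and no explainer does asymptotically better on uniformly placed explanations. For motifs, we determined the threshold up to a constant factor. The exact constant, and motifs with degrees above $k^{0.9}$, remain open.

## A Proofs

A random set *with rates $w$* contains each element $e$ independently with probability $w_e$. We use two published inequalities for independent variables $(\xi_e)$.

- **Finner (1992).** Suppose each event $A_C$ depends only on $(\xi_e)_{e\in C}$. If weights $x_C\ge0$ satisfy $\sum_{C\ni e}x_C\le1$ for all $e$, then $\Pr[\bigcap_CA_C]\le\prod_C\Pr[A_C]^{x_C}$.
- **McDiarmid (1989).** Suppose changing $\xi_e$ changes $f$ by at most $c_e$. Then $\Pr[f\ge\mathbb Ef+t]$ and $\Pr[f\le\mathbb Ef-t]$ are each at most $\exp(-2t^2/\sum_ec_e^2)$.

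### A.1 Proof of Theorem 1

By (V), the label is unchanged. The edges of $S$ cannot be deleted, and they remain candidates. Every candidate of $\hat G$ is either inserted or one of the $r$ edges in the statement. The $j$ lightest bins therefore hold at most $j(r+M)/B<k+1$ candidates. All of these are output, and at least $c_1+\dots+c_j$ of them lie in $S$. ∎

### A.2 Proof of Theorem 2

We first show that a sparse subsample reveals little about any event. The proof is the usual chain-rule argument behind Shearer's inequality.

**Lemma 6.** Let $H,R,R'\subseteq U$ be independent random sets. Let $H$ and $R'$ have arbitrary rates, and let $R$ have constant rate $\rho$. Put $W=H\cap R\cap R'$. If $A$ is an event determined by $H$ with probability $q>0$, then

$$\mathbb E\big(\Pr[A\mid W]-q\big)_+\le q\sqrt{\rho\ln(1/q)}.$$

*Proof.* Let $Q$ be the law of $H$ and $P$ its law given $A$, so $\mathrm{KL}(P\|Q)=\ln(1/q)$. Let $\Delta_e(S)$ be the $P$-average divergence from $Q_e$ of the law of coordinate $e$ given the coordinates in $S$. By convexity, $\Delta_e(S)$ is nondecreasing in $S$.

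Order $U$. Since $Q$ is a product measure, the chain rule for the marginals on $R$ gives

$$\mathrm{KL}(P_R\|Q_R)=\sum_{e\in R}\Delta_e(R\cap U_{<e})\le\sum_{e\in R}\Delta_e(U_{<e}).$$

The right side has expectation $\rho\ln(1/q)$. By data processing, this also bounds the divergence of the law of $W$ given $A$ from the law of $W$. The total variation distance between these two laws is $\mathbb E(\Pr[A\mid W]/q-1)_+$, so Pinsker's inequality completes the proof. ∎

**Notation and reductions.** Put $K=k+M$, $D=\lambda+\ln k$, and

$$p(x)=\Pr[\mathrm{Poisson}(x)<\lambda],\qquad\psi=-\ln(1-p),\qquad\Phi=e^{-Bp(k/B)}.$$

The function $1-p$ is the distribution function of a Gamma law with a log-concave density. Hence $\psi$ is decreasing and convex, with $\psi(0)=\infty$. Since $\mathrm{Occ}\le\mathrm{OPT}$, it suffices to prove $\mathrm{Occ}\ge\Phi-o(1)$ and $\mathrm{OPT}\le\Phi+o(1)$.

If $K\le k^2/(10D)$, then $k/B\ge5D$. A binomial or Poisson variable with this mean is below $\lambda$ with probability at most $k^{-1.6}$, so $\mathrm{Occ}$ and $\Phi$ both tend to 1. If $K\ge k^2$, then $B\ge k$ and $\Phi\to0$. Since $\mathrm{OPT}$ is nonincreasing in $M$, this case reduces to $K=k^2$.

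We therefore assume $k^2/(10D)\le K\le k^2$ and set

$$\varepsilon=D^{-1}(\ln k)^{-1/4}.$$

Then $B=(1+O(\varepsilon))K/k\to\infty$ and $k/B=O(D)$. We claim that

$$e^{-B'\psi(k'/B')}=\Phi+o(1)\quad\text{if }B'=(1+O(\varepsilon))B\text{ and }k'=(1+O(\varepsilon))k. \tag{3}$$

Indeed, $k'/B'-k/B=O(\varepsilon D)=o(1)$. Since $|p'|\le p$, we get $p(k'/B')=(1+o(1))p(k/B)$. Finally, $(1-y)^{B'}=e^{-B'y}+O(1/B')$ uniformly for $y\in[0,1]$, and (3) follows.

Throwing $\mathrm{Poisson}((1-\varepsilon)k)$ balls makes the bins independent, and uses more than $k$ balls with probability $o(1)$. Thus (3) gives $\mathrm{Occ}\ge\Phi-o(1)$.

Now fix an explainer $g$ with certified accuracy $\delta$. For $H\subseteq U$, put $Y(H)=g(G_0+H)\cap H$ if $k\le|H|\le K$, and $Y(H)=\varnothing$ otherwise. Call a set *good* if it contains a certified set. Robustness to insertions implies that

$$|Y(H)\cap Z|\ge\lambda\quad\text{whenever $Z\subseteq H$ is good and $|H|\le K$.} \tag{4}$$

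**Step 1: Spreading the explainer's choices.** Put $a=\varepsilon K/N$, $m=\lfloor(1-2\varepsilon)K\rfloor$, $\alpha=k/m$, and

$$\mathcal P=\Big\{w\in[a,1]^U:\sum_ew_e\le(1-\varepsilon)K\Big\}.$$

For $H$ with rates $w$, let $A_e$ be the event $e\in Y(H\cup\{e\})$, and let $q_e(w)=\Pr[A_e]$. The vector $q(w)$ is continuous in $w$, and $\langle q(w),w\rangle=\mathbb E|Y(H)|\le k$.

By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+q(w)$ onto $\mathcal P$ has a fixed point. Fix such a point $w$ and write $q=q(w)$. Then

$$\langle q,w'\rangle\le\langle q,w\rangle\le k\qquad\text{for all }w'\in\mathcal P.$$

For any $m$-set $S$, the vector equal to 1 on $S$ and $a$ elsewhere lies in $\mathcal P$, so $\sum_{e\in S}q_e\le k$. Hence fewer than $m$ pairs have $q_e>\alpha$, and

$$\sum_{e:\,q_e>\alpha}q_e\le k. \tag{5}$$

**Step 2: Passing to a uniform subsample.** Put $b=(1+\varepsilon)k/(\varepsilon N)$ and $\rho=b/a=O(D/(\varepsilon^2k))=o(1)$. Let $H,R,R'$ be independent with rates $w_e$, $\rho$ and $a/w_e$. Then $W=H\cap R\cap R'$ has constant rate $b$. Define

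$$\Xi=\Pr\big[|H|>K\mid W\big]+\sum_{e\in W}\big(\Pr[A_e\mid W]-\alpha\big)_+.$$

The variable $\Pr[A_e\mid W]$ is independent of whether $e\in W$. To bound $\mathbb E\,\Xi$, we use Chebyshev's inequality for the first term, (5) for pairs with $q_e>\alpha$, and Lemma 6 for the other pairs. Note that $1/k\le\alpha=O(D/k)$ and that $x\sqrt{\ln(1/x)}$ increases on $(0,\alpha]$. We obtain

$$\mathbb E\,\Xi\le\frac1{\varepsilon^2K}+bk+bN\alpha\sqrt{\rho\ln k}=O\!\left(\frac1{\varepsilon^2K}+\frac1{\varepsilon D^3}+\frac{D^{3/2}}{\varepsilon^2}\sqrt{\frac{\ln k}k}\right)=o(\varepsilon).$$

The last step uses $\ln k\le D=O(k^{1/10})$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$,

$$\Xi\le\varepsilon\qquad\text{and}\qquad|W|\le(1+2\varepsilon)k/\varepsilon. \tag{6}$$

**Step 3: Extracting fractional bins.** Fix $W$ satisfying (6). Give each $C\subseteq W$ the mass

$$\Pr\big[|H|\le K,\ Y(H)\cap W=C\mid W\big].$$

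The sets containing a given $e\in W$ have total mass at most $\Pr[A_e\mid W]$. For each $e$ in turn, scale these sets down, if necessary, until their total mass is at most $\alpha$. Total mass at least $1-\Xi$ remains.

Scale the total down to exactly $1-\varepsilon$, and divide by $\alpha$. This yields weights $x_C$ with

$$\sum_Cx_C=\beta:=\frac{1-\varepsilon}\alpha=(1+O(\varepsilon))B,\qquad\sum_{C\ni e}x_C\le1\quad(e\in W).$$

By (4), every good subset of $W$ has at least $\lambda$ elements in every $C$ of positive weight.

**Step 4: Equal disjoint bins are best.** Let $Z\subseteq W$ have rate $\varepsilon$, and put $\theta=-\ln(1-\varepsilon)$. Then $|Z\cap C|$ is stochastically dominated by $\mathrm{Poisson}(\theta|C|)$. Moreover,

$$\theta\sum_Cx_C|C|\le\theta|W|\le(1+4\varepsilon)k.$$

Finner's inequality, Jensen's inequality and (3) give

$$\Pr[Z\text{ is good}\mid W]\le\exp\Big(-\sum_Cx_C\,\psi(\theta|C|)\Big)\le\exp\Big(-\beta\,\psi\big((1+4\varepsilon)k/\beta\big)\Big)=\Phi+o(1).$$

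Unconditionally, $Z$ has constant rate $(1+\varepsilon)k/N$, so $|Z|\ge k$ with probability $1-o(1)$. Given this event, a uniform $k$-subset of $Z$ is a uniform $k$-subset of $U$. Hence $\Pr[Z\text{ is good}]\ge\delta-o(1)$, and $\delta\le\Phi+o(1)$.

For the last claim of the theorem, $k/B=\ln k-\ln\ln k+c+o(1)$, so $Be^{-k/B}\to e^{-c}$. ∎

### A.3 Proof of Theorem 3

Put $K=k+M$ and $I(x)=x-\lambda-\lambda\ln(x/\lambda)$. The function $I$ is convex, vanishes at $\lambda$, and increases after $\lambda$. By passing to subsequences, it suffices to treat the following cases.

**(a), $\lambda=o(k)$.** The choice (2) gives $B\le k/s$. By Chernoff's bound, some bin has fewer than $\lambda$ edges with probability at most $Be^{-I(s)}\le1/s=o(1)$.

**(a), $\lambda=\Theta(k)$.** Take $B=\lfloor\ln k\rfloor$ and $j=\lfloor Bk/K\rfloor$. With high probability, every bin has $(1+o(1))k/B$ edges of $X$. Theorem 1 then certifies $(1-o(1))k^2/K\ge\lambda$ edges.

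For (b), monotonicity lets us assume $K=\lceil(1+\eta)k^2/s\rceil$.

**(b), $\lambda/\ln k\to\infty$.** Here $s\sim\lambda$. Insert $M$ uniformly random absent pool pairs. Given the attacked graph, $X$ is a uniform $k$-subset of its $K$ pool edges. The overlap with the output is thus hypergeometric, with mean and variance at most $k^2/K\le s/(1+\eta)$. By Chebyshev's inequality, it reaches $\lambda$ with probability $o(1)$.

**(b), $\lambda=O(\ln k)$.** Theorem 2 applies, with $B=k^{1-o(1)}$ and $k/B\le s/(1+\eta/2)$. Put $x=\max(\lambda,k/B)$. Convexity gives $I(x)\le(\ln k)/(1+\eta/2)$. By Stirling's bound,

$$p(k/B)\ge\Pr[\mathrm{Poisson}(x)=\lambda-1]\ge\frac{\sqrt\lambda}{ex}\,e^{-I(x)}.$$

Since $x=O(\ln k)$, we get $Bp(k/B)\to\infty$, and so $\mathrm{OPT}=o(1)$. ∎

### A.4 Proof of Theorem 4

First suppose $M\ge k^2/\lambda$. There cannot be $\lfloor k/\lambda\rfloor+1$ pairwise disjoint certified sets. Their union would be an admissible attack on each of them, so the output would need more than $k$ edges. A maximal disjoint family therefore covers at most $k^2$ pairs, and these meet every certified set. Thus $\mathrm{OPT}\le k^3/\binom\nu2\le2/k$.

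It remains to treat $M\ge2000k^2/\ln k$, where we may take $\lambda=1$. We will use $|V(F)|\le2k$ and $\sum_u\deg(u)^2\le2k^{1.9}$.

**Lemma 7 (Host graph).** There is a graph $\Gamma$ with $O(k)$ nodes and at most $1900k^2/\ln k$ edges, and a random embedding of $F$ in $\Gamma$, that avoids any fixed set of at most $k$ edges with probability at least $k^{-0.03}$.

*Proof.* Put $d=\lfloor\sqrt{\ln k}/5\rfloor$, so $d^{O(d)}=k^{o(1)}$. Call a vertex of $F$ *low* if its degree is at most $d$, and *high* otherwise. There are at most $2k/d$ high vertices. Let $L$ be the subgraph induced by the low vertices.

*Local colorings.* A graph of maximum degree below $2d$ can be colored from $[Q]$, for $Q\ge2d$, as follows. Fix a partition into $2d$ independent sets and process them in turn. Give each vertex a uniform color among those not yet used by its neighbors. The coloring is proper, and its law is invariant under permutations of $[Q]$. The color of a vertex depends only on independent choices within distance $2d$.

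*Random types.* Make the following choices, each with fresh randomness.

1. Color $L$ locally from $[2d]$, and call the coloring $\chi$.
2. Split the edges of $L$ into $2d$ matchings, numbered in uniformly random order. For each $i$, contract the $i$-th matching in $L$ and color the result locally from $[2d^3]$. Each low vertex $u$ inherits a vector $a(u)\in[2d^3]^{2d}$.
3. Give each high vertex $w$ an independent uniform vector $c(w)\in[d^2]^{2d}$.
4. Give each low vertex $u$ a uniform $d$-subset $S(u)\subseteq[d^2]$, subject to containing $c(w)_{\chi(u)}$ for all its high neighbors $w$.

The *type* of a low vertex is $(\chi,a,S)$, and the type of a high vertex is $c$. We call two types *compatible* in the following cases:

- both are high;
- one is high, one is low, and $c_\chi\in S$;
- both are low, their values of $\chi$ differ, and their vectors $a$ agree in exactly one coordinate.

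By symmetry among colors, every vertex has a uniform type. The endpoints of every edge of $F$ also have a uniform compatible pair of types of the relevant kind. For a high–high edge this is immediate. For a high–low edge, $(c_\chi,S)$ is uniform among incident pairs, and the other coordinates are independent and uniform. For a low–low edge, the vectors $a$ agree exactly at the uniformly random index of its matching. Its two sets $S$ are independent given $\chi$, since they use different coordinates of the vectors $c$.

*The host.* Let $P$ and $P'$ be the numbers of low and high types. Both are $k^{o(1)}$. Create $\lceil6k/P\rceil$ nodes of each low type and $\lceil6k/(dP')\rceil$ nodes of each high type. Join distinct nodes whose types are compatible.

The compatible fractions in the three cases are $1$, $1/d$ and $(1+o(1))/d^2$. The corresponding edge counts are asymptotic to $18k^2/d^2$, $36k^2/d^2$ and $18k^2/d^2$. Their sum is $(1800+o(1))k^2/\ln k$.

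*The embedding.* Given the numbering of the matchings, each type is still uniform. Two low vertices then have independent types unless they share a high neighbor or are within distance $10d$ in $L$. High vertices have independent types. So the number of vertices of any one type has variance at most $k^{1.9+o(1)}$, and its mean is at most a third of the number of nodes of that type.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every type has at least twice as many nodes as vertices. Condition on this event. Assign to each vertex two nodes of its type, uniformly at random with all assigned nodes distinct. Finally, choose one of the two nodes of each vertex by an independent fair coin.

*Avoidance.* Fix a set $Y$ of at most $k$ edges. Before the coins are tossed, each edge of $F$ has four possible images. By uniformity of the types, each image equals a given edge of $\Gamma$ with probability at most $(1+o(1))d^2/(18k^2)$. The expected number of possible images in $Y$ is therefore at most $d^2/4$. With probability at least $1/2$ there are at most $d^2/2$ of them, and they involve at most $d^2$ vertices of $F$.

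We next show that, with high probability, some outcome of the coins avoids $Y$. Call a node *heavy* if its degree in $Y$ exceeds $k^{2/3}$. There are at most $2k^{1/3}$ heavy nodes. A node assigned to $u$ is *blocked* if it is heavy, or if $Y$ joins it to a non-heavy node assigned to a neighbor of $u$. Any choice of unblocked nodes avoids $Y$.

Condition on the types, each of which has $k^{1-o(1)}$ nodes. Let $R_u$ be the sum of the $Y$-degrees of the non-heavy nodes assigned to neighbors of $u$. All $Y$-degrees sum to at most $2k$, so expanding the square gives

$$\mathbb ER_u^2\le k^{o(1)}\big(k^{2/3}\deg(u)+\deg(u)^2\big).$$

The neighbors of $u$ occupy at most $2k^{0.9}$ nodes. Given these nodes, both nodes of $u$ are blocked with probability at most $(2k^{1/3}+R_u)^2k^{-2+o(1)}$. Taking expectations and summing over $u$ gives $k^{-2+o(1)}(k^{5/3}+k^{1.9})=o(1)$.

Thus, with probability at least $1/2-o(1)$, an avoiding outcome exists and at most $d^2$ coins matter. The embedding avoids $Y$ with probability at least $(1/2-o(1))2^{-d^2}\ge k^{-0.03}$. ∎

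**Choosing copies.** Draw $m=\lceil k^{1.04}\rceil$ independent embeddings $x_1,\dots,x_m$ from Lemma 7. A fixed set of at most $k$ edges is avoided by more than $2k$ of them, except with probability $\exp(-\Omega(k^{1.01}))$. There are at most $k^{2k}$ such sets. We may therefore fix embeddings for which this holds for all of them.

**Making the copies certified.** Suppose $g$ has certified accuracy above $2/k$. Let $\mathcal A\subseteq[\nu]^{V(F)}$ consist of the injective maps that send $E(F)$ to a certified set. Its density $\delta$ is at least $1/k$.

Map the nodes of $\Gamma$ to independent uniform marked nodes by a map $\varphi$. For each $i$ and each $u\in V(F)$, form a list of $\ell=k^3$ nodes. Put $\varphi(x_i(u))$ at a uniform position $\xi_{i,u}$, and fill the other positions with fresh independent uniform nodes. For fixed $i$, all list entries are independent and uniform. The vector $\xi_i\in[\ell]^{V(F)}$ is uniform and independent of them.

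Let $\mathcal A_i\subseteq[\ell]^{V(F)}$ consist of the position vectors that select a member of $\mathcal A$. Its density has mean $\delta$. Two random position vectors share a coordinate with probability at most $2k/\ell$, and otherwise they select independent maps. So the density has variance at most $2k\delta/\ell$. By Chebyshev's inequality, it is at least $1/(2k)$ except with probability $8/k$.

Fix lists for which this holds, and define

$$f(\xi)=\min_{\xi'\in\mathcal A_i}\ \sum_{u:\,\xi_u\ne\xi'_u}\deg(u),\qquad t=k^{0.95}\sqrt{\ln(2k)}.$$

Since $\Pr[f=0]\ge1/(2k)$, the lower tail of McDiarmid's inequality gives $\mathbb Ef\le t$. The upper tail then gives $\Pr[f(\xi_i)>2t]\le1/(2k)$. Hence, except with probability $9/k$, copy $i$ can be *repaired*: moving vertices of total degree at most $2t$ to their fresh nodes makes it certified.

The expected number of unrepairable copies is at most $9m/k=o(k)$. We drew $O(k^{5.04})$ nodes in total, and $\nu\ge k^{11}$, so they are distinct with high probability. Fix an outcome in which they are distinct and at most $k$ copies are unrepairable.

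**The attack.** Let $H$ be the union of $\varphi(\Gamma)$ and all repaired copies. Then

$$|H|\le1900k^2/\ln k+2tm\le M.$$

Each edge of $H$ outside $\varphi(\Gamma)$ has a fresh endpoint, so it belongs to only one repaired copy.

Let $Y=g(G_0+H)$. More than $2k$ of the original copies avoid $Y$. At most $k$ of these are unrepairable, and at most $k$ gain an edge of $Y$ when repaired. Some certified set $X\subseteq H$ is therefore disjoint from $Y$. But $G_0+H$ arises from $G_0+X$ by at most $M$ insertions, a contradiction. ∎

### A.5 Proof of Theorem 5

Suppose $M^*\ge k$. Then $M_f\ge k$, and (1) holds for some $M\ge k$. For this $M$, the pair $h_M$ is the $(k-\lambda+1)$-th among *all* pairs outside $\mathcal E_k$.

Let $l'$ be one of the first $\lambda$ edges of $\mathcal E_k$, and let $e\notin\mathcal E_k$ rank no higher than $h_M$. By (1) and the tie-breaking rule,

$$n_{l'}-n_e+\mathbb I(l'<e)>2k.$$

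By (V), deleting $\mathcal E_k$ changes each vote count by at most $k$, so $l'$ still outranks $e$. Hence $l'$ is among the first $2k-\lambda$ pairs of $G-\mathcal E_k$.

On a planted task with $\mathcal E_k=X$, we have $G-\mathcal E_k=G_0$. So $X$ meets a list of $2k$ pairs that does not depend on $X$, which has probability at most $2k\sigma$. ∎
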